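\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[UKenglish]{babel}
\usepackage{algpseudocode}
\usepackage{algorithm}
\usepackage[margin=0.9in]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\grad}{\nabla}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bee}{\mathbf{e}}
\newcommand{\bem}{\mathbf{m}}
\newcommand{\pred}{\mathrm{pred}}
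\newcommand{\ginc}{\overline{\gamma}_{inc}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}

\begin{document}
\title{Simplifying the Convergence Theory of the Derivative-Free Least-Squares Solver DFO-LS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence theorem for DFO-LS, the derivative-free least-squares method of Cartis, Fiala, Marteau and Roberts: its trust region radii and its gradients both tend to zero. The proof uses one non-increasing quantity, a multiple of $f(\bx_k)$ plus $(\|\grad f(\bx_k)\|+\Delta_k)^2$. It needs no separate treatment of runs with finitely many successful steps, and no subsequence argument to pass from $\liminf$ to $\lim$. The algorithm and the assumptions are unchanged. The two lemmas behind the proof also give the $\bigO(\epsilon^{-2})$ complexity bound. We recover its published explicit form when the radius decrease factor is at least $1/2$, which covers the solver's defaults. For smaller values our bound has an extra factor, and an example shows that some such factor is necessary.
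\end{abstract}

\section{Introduction}

Model-based methods for derivative-free optimization (DFO) replace the Taylor model of a trust region method by one fitted to function values. Practical solvers allow this model to be inaccurate on some iterations, and use several interacting mechanisms to decide when to repair it and when to shrink the trust region. As a result, their convergence proofs tend to be long.

This paper concerns DFO-LS, the nonlinear least-squares solver of Cartis, Fiala, Marteau and Roberts \cite{CFMR}. Two guarantees are stated for it:
\begin{description}
\item[\normalfont\textit{Global convergence:}] the radii $\Delta_k$ and the gradients $\grad f(\bx_k)$ tend to zero along the whole sequence of iterates \cite[Theorem A.7]{CFMR}; and,
\item[\normalfont\textit{Complexity:}] a gradient of norm less than $\epsilon$ is reached after building $\bigO(\epsilon^{-2})$ models \cite[Theorem A.8 and Corollary A.9]{CFMR}.
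\end{description}
The argument in \cite{CFMR} shows that the regression models are fully linear, and then appeals to the analysis of DFO-GN by Cartis and Roberts \cite{CR}. There, a series of lemmas bounds the radius from below while the gradient is large. Convergence then takes four more stages: the case of finitely many successful steps, the limit $\Delta_k\to0$, a $\liminf$ result for the gradient, and finally the full limit. The last stage follows the gradient norm across infinitely many excursions between two levels.

\paragraph{Contributions}
We replace these four stages by the observation that, for a large enough constant $\lambda$, the quantity
\begin{equation} \Phi_k := \lambda f(\bx_k) + \big(\|\grad f(\bx_k)\|+\Delta_k\big)^2 \label{eq_potential} \end{equation}
never increases. The size of its decrease shows that $\Delta_k\to0$. Since $\Phi_k$ and $f(\bx_k)$ are both monotone, $\|\grad f(\bx_k)\|$ has a limit, and this limit cannot be positive if the radius tends to zero.

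The preparatory work also shrinks, to two lemmas. The Gauss-Newton model is convex, so the decrease it predicts for a step $\bs$ is at most $-\bg_k^{\top}\bs$, where $\bg_k$ is the model gradient. This bounds the step length from below in one line, and means that $\bg_k$ is the only part of the objective model whose error we must estimate. We use no result from \cite{CFMR} or \cite{CR}, and nothing beyond elementary calculus and linear algebra.

The complexity bound follows from the same two lemmas. Here the explicit constant of \cite[Theorem A.8]{CFMR} needs a correction when the radius decrease factor $\gamma_{dec}$ is small (Remark~\ref{rem_compare}). This affects neither the convergence theorem nor the order of the bound.

\paragraph{Comparisons to Related Work}
The excursion argument is classical \cite[Theorem 6.4.6]{CGT}, and remains the usual route to the full limit; see \cite{HR,RB,DSC} for recent examples. Potentials of the form $\lambda f(\bx_k)+\Delta_k^2$ are standard in stochastic trust region methods \cite{LB,CMS}, and are used in a deterministic setting in \cite{RB}. They are the closest relatives of \eqref{eq_potential}. They give $\Delta_k\to0$, but leave the passage from $\liminf$ to $\lim$ to a separate argument. The idea of proving that a squared gradient norm converges by bounding its increments comes from the analysis of stochastic gradient methods \cite{Bottou}. Our potential combines these two ideas; we have not seen this combination in the trust region literature.

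Chaudhry and Scheinberg \cite{CS} give short complexity proofs for related methods with a single radius and no criticality phase. They too deduce the accuracy of the model from its gradient error at the centre. Bounding model errors through Lagrange polynomials is a standard technique \cite{CSV}. Our lower bound on the radius condenses the corresponding lemmas of \cite{CR}, and our iteration count follows the usual pattern \cite{GJV,CR}.

\paragraph{Paper Structure}
Section~\ref{sec_algo} states the algorithm, Section~\ref{sec_conv} contains the proofs, and Section~\ref{sec_conclusion} concludes. Appendix~\ref{sec_example} gives the example concerning $\gamma_{dec}$, on which none of the proofs depend.

\section{Algorithmic Framework} \label{sec_algo}
The problem is to minimize $f(\bx):=\|\br(\bx)\|^2$ over $\R^n$, where $\br:\R^n\to\R^m$ can be evaluated but its Jacobian $J(\bx)$ cannot. All norms are 2-norms, and $B(\bx,\Delta)$ is the closed ball with centre $\bx$ and radius $\Delta$.

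\subsection{Regression Models}
At iteration $k$, the method holds a set $Y_k=\{\by_0,\ldots,\by_p\}$ with $\by_0=\bx_k$ and $p\geq n$. It chooses an affine function $\bem_k(\bs)=\br_k+J_k\bs$ minimizing $\sum_{t=0}^p\|\bem_k(\by_t-\bx_k)-\br(\by_t)\|^2$, and approximates $f(\bx_k+\bs)$ by
\[ m_k(\bs):=\|\bem_k(\bs)\|^2=\|\br_k\|^2+\bg_k^{\top}\bs+\tfrac12\bs^{\top}H_k\bs, \qquad \bg_k:=2J_k^{\top}\br_k, \quad H_k:=2J_k^{\top}J_k. \]
Since $H_k$ is positive semidefinite, the decrease predicted for a step $\bs_k$ satisfies
\begin{equation} \pred_k := m_k(\mathbf{0})-m_k(\bs_k) \leq -\bg_k^{\top}\bs_k. \label{eq_convex} \end{equation}
The step is judged by the ratio $R_k:=(f(\bx_k)-f(\bx_k+\bs_k))/\pred_k$.

If $Y_k$ affinely spans $\R^n$, its Lagrange polynomials $\Lambda_0,\ldots,\Lambda_p$ are defined as follows: $\Lambda_t$ is the least-squares affine fit to the data which equal $1$ at $\by_t$ and $0$ at the other points.

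\begin{definition}[$\Lambda$-poised]
The set $Y_k$ is $\Lambda$-poised in a ball $B$ if it affinely spans $\R^n$, is contained\footnote{Containment is part of the definition in \cite{CR}, and is used implicitly in the proof of \cite[Lemma A.4]{CFMR}.} in $B$, and has $|\Lambda_t(\by)|\leq\Lambda$ for all $t$ and all $\by\in B$.
\end{definition}

The constant $\Lambda$ is fixed throughout, so we just write `poised'. As in \cite{CFMR}, the algorithm is supplied with a routine which makes $Y_k$ poised in a given ball about $\bx_k$.

\subsection{The Algorithm}
Algorithm~\ref{alg} is the method to which the theorems of \cite{CFMR} refer, namely \cite[Algorithm 2]{CFMR}, with the criticality phase of \cite{CR} written out. We treat the radius $\Delta$ and its lower bound $\rho$ as running variables. The symbols $\Delta_k$, $\rho_k$ and (outside the criticality phase) $Y_k$, $\bg_k$, $H_k$ denote the values in force when the step is computed. We only ask that $\gamma_S\leq c_1$, where $c_1$ is the constant in Assumption~\ref{ass_step} below. This is weaker than the condition $\gamma_S<2c_1/(1+\sqrt{1+2c_1})$ of \cite{CFMR}.

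\begin{algorithm}[t]
\small
\begin{algorithmic}[1]
\Require A point $\bx_0$, a radius $0<\Delta_{init}\leq\Delta_{max}$, and a set $Y_0\subset B(\bx_0,\Delta_{init})$ of $p+1$ points including $\bx_0$.
\Statex Parameters: $0<\gamma_{dec}<1<\gamma_{inc}\leq\ginc$;\; $0<\alpha_1<\alpha_2<1$;\; $0<\eta_1\leq\eta_2<1$;\; $\omega_C,\omega_S\in(0,1)$;\; $\epsilon_C,\mu>0$;\; $0<\gamma_S\leq c_1$.
\State Set $\Delta\gets\Delta_{init}$ and $\rho\gets\Delta_{init}$.
\For{$k=0,1,2,\ldots$}
  \State Build the model from $Y_k$.
  \If{$\|\bg_k\|\leq\epsilon_C$}
    \State \underline{Criticality Phase}: If $Y_k$ is not poised in $B(\bx_k,\Delta)$, make it so and rebuild the model.
    \While{$\Delta>\mu\|\bg_k\|$}
      \State Set $\Delta\gets\omega_C\Delta$ and $\rho\gets\min(\rho,\Delta)$. Make $Y_k$ poised in $B(\bx_k,\Delta)$ and rebuild the model.
    \EndWhile
  \EndIf
  \State Set $\Delta_k=\Delta$ and $\rho_k=\rho$. Find $\bs_k$ by approximately minimizing $m_k(\bs)$ over $\|\bs\|\leq\Delta_k$.
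  \If{$\|\bs_k\|<\gamma_S\rho_k$}
    \State \underline{Safety Phase}: Set $\bx_{k+1}=\bx_k$ and $\Delta\gets\max(\omega_S\Delta_k,\rho_k)$. Form $Y_{k+1}$ poised in $B(\bx_k,\Delta)$.
  \ElsIf{$R_k\geq\eta_1$}
    \State \underline{Successful Phase}: Set $\bx_{k+1}=\bx_k+\bs_k$, exchange it for a point of $Y_k$ to form $Y_{k+1}$, and set
    \[ \Delta\gets\begin{cases}\min(\max(\gamma_{inc}\Delta_k,\ginc\|\bs_k\|),\Delta_{max}), & R_k\geq\eta_2,\\ \max(\gamma_{dec}\Delta_k,\|\bs_k\|,\rho_k), & R_k<\eta_2.\end{cases} \]
  \Else
    \State Set $\bx_{k+1}=\bx_k$ and $\Delta\gets\max(\min(\gamma_{dec}\Delta_k,\|\bs_k\|),\rho_k)$.
    \If{$Y_k$ is not poised in $B(\bx_k,\Delta_k)$}
      \State \underline{Model Improvement Phase}: Form $Y_{k+1}$ poised in $B(\bx_k,\Delta)$.
    \Else
      \State \underline{Unsuccessful Phase}: Set $Y_{k+1}=Y_k$.
    \EndIf
  \EndIf
  \State If a safety or unsuccessful phase has left $\Delta=\rho_k$, set $(\rho,\Delta)\gets(\alpha_1\rho_k,\alpha_2\rho_k)$. \label{ln_rho}
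\EndFor
\end{algorithmic}
\caption{The version of DFO-LS analysed in \cite{CFMR}.}
\label{alg}
\end{algorithm}

By a \emph{contraction} we mean one pass of the while loop, or one safety or unsuccessful phase together with line~\ref{ln_rho}. Let
\[ \alpha_3:=\max(\omega_C,\omega_S,\gamma_{dec},\alpha_2)<1. \]
Three properties can be read off from the algorithm:
\begin{description}
\item[\normalfont(P1)] At all times, $0<\rho\leq\Delta\leq\Delta_{max}$.
\item[\normalfont(P2)] The radius is multiplied by at most $\alpha_3$ in a contraction, by at most $\ginc$ in a successful phase, and by at most $1$ in a model improvement phase.
\item[\normalfont(P3)] The criticality and model improvement phases leave the set poised in the current trust region. In particular, no two consecutive iterations are both model-improving.
\end{description}

\section{Convergence Guarantees} \label{sec_conv}
The following assumptions, which are those of \cite{CFMR}, are in force throughout this section.

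\begin{assumption} \label{ass_smooth}
On the convex hull $\mathcal{B}$ of $\bigcup_k B(\bx_k,\Delta_{max})$, the function $\br$ is $C^1$, its Jacobian is $L_J$-Lipschitz, $\|\br\|\leq r_{max}$ and $\|J\|\leq J_{max}$.
\end{assumption}

\begin{assumption} \label{ass_step}
There are constants $c_1\in[1/2,1]$ and $\kappa_H\geq1$ such that, for every $k$, we have $\|H_k\|\leq\kappa_H$ and $\pred_k\geq c_1\|\bg_k\|\min\big(\Delta_k,\|\bg_k\|/\max(\|H_k\|,1)\big)$.
\end{assumption}

It follows that $\grad f=2J^{\top}\br$ is Lipschitz on $\mathcal{B}$ with constant $L:=2(r_{max}L_J+J_{max}^2)$, and that
\begin{equation} \pred_k\geq c_1\|\bg_k\|\min\left(\Delta_k,\|\bg_k\|/\kappa_H\right). \label{eq_cauchy} \end{equation}

\subsection{Accuracy of the Model Gradient}

\begin{lemma} \label{lem_model}
Let $a:=p\Lambda L_J/2$, $\kappa_{eg}:=2a(r_{max}+J_{max}\Delta_{max}+a\Delta_{max}^2)$ and $\kappa_{ef}:=\kappa_{eg}/2+L/4$. If $Y_k$ is poised in $B(\bx_k,\Delta)$, where $\Delta\leq\Delta_{max}$, then
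\begin{equation} \|\bg_k-\grad f(\bx_k)\|\leq\kappa_{eg}\Delta, \label{eq_grad_error} \end{equation}
and any step with $\|\bs_k\|\leq\Delta$ satisfies
\begin{equation} f(\bx_k)-f(\bx_k+\bs_k)\geq\pred_k-2\kappa_{ef}\Delta^2. \label{eq_decrease_error} \end{equation}
\end{lemma}
\begin{proof}
Let $\mathbf{E}(\by):=\br(\by)-\br(\bx_k)-J(\bx_k)(\by-\bx_k)$, so that $\mathbf{E}(\by_0)=\mathbf{0}$ and $\|\mathbf{E}(\by_t)\|\leq L_J\Delta^2/2$. A least-squares fit is linear in the data and reproduces affine functions, so
\[ \bee(\bs):=\bem_k(\bs)-\br(\bx_k)-J(\bx_k)\bs=\sum_{t=1}^p\Lambda_t(\bx_k+\bs)\,\mathbf{E}(\by_t). \]
Hence $\|\bee(\bs)\|\leq a\Delta^2$ for $\|\bs\|\leq\Delta$. As $\br_k-\br(\bx_k)=\bee(\mathbf{0})$ and $(J_k-J(\bx_k))\bs=(\bee(\bs)-\bee(-\bs))/2$, we get $\|\br_k-\br(\bx_k)\|\leq a\Delta^2$ and $\|J_k-J(\bx_k)\|\leq a\Delta$. Now \eqref{eq_grad_error} follows from
\[ \bg_k-\grad f(\bx_k)=2(J_k-J(\bx_k))^{\top}\br_k+2J(\bx_k)^{\top}(\br_k-\br(\bx_k)). \]
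Finally, $f(\bx_k)-f(\bx_k+\bs_k)\geq-\grad f(\bx_k)^{\top}\bs_k-L\Delta^2/2\geq-\bg_k^{\top}\bs_k-2\kappa_{ef}\Delta^2$, and \eqref{eq_convex} gives \eqref{eq_decrease_error}.
\end{proof}

\subsection{Global Convergence and Complexity}
Our second lemma says that a small radius is never contracted while the gradient is large. Given $\epsilon>0$ and any $c_3>0$ with $\epsilon_C\geq c_3\epsilon$, we use the constants of \cite{CFMR},
\[ c_4:=\min\left(c_3,\frac{1}{1+\kappa_{eg}\mu}\right), \qquad c_5:=\min\left(\frac{\omega_C}{\kappa_{eg}+1/\mu},\;\frac{\alpha_1c_4}{\kappa_H},\;\alpha_1\Big(\kappa_{eg}+\frac{2\kappa_{ef}}{c_1(1-\eta_2)}\Big)^{-1}\right), \]
and we let $\theta:=\min(\gamma_{dec},c_1)$.

\begin{lemma} \label{lem_radius}
If $\|\grad f(\bx_k)\|\geq\epsilon$, then iteration $k$ finishes, and:
\begin{enumerate}
\item[(a)] $\|\bg_k\|\geq c_4\epsilon$;
\item[(b)] every contraction in iteration $k$ starts from a radius greater than $c_5\epsilon/\alpha_3$; and
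\item[(c)] every change to $\rho$ in iteration $k$ leaves $\rho\geq\theta c_5\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
A pass of the while loop starts with a poised set and $\|\bg_k\|<\Delta/\mu$. By \eqref{eq_grad_error}, $\epsilon<(\kappa_{eg}+1/\mu)\Delta$, and so $\omega_C\Delta>c_5\epsilon$. Thus the loop ends, and its passes satisfy (b) and (c). At the end of a criticality phase, $\Delta_k\leq\mu\|\bg_k\|$ and \eqref{eq_grad_error} give $\epsilon\leq(1+\kappa_{eg}\mu)\|\bg_k\|$. If that phase is not called, then $\|\bg_k\|>\epsilon_C\geq c_3\epsilon$. This proves (a).

Let $\delta:=c_5\epsilon/\alpha_1$, so that $\delta\leq\|\bg_k\|/\kappa_H$ by (a). From \eqref{eq_cauchy} and then \eqref{eq_convex},
\begin{equation} \pred_k\geq c_1\|\bg_k\|\min(\Delta_k,\delta) \qquad\text{and}\qquad \|\bs_k\|\geq c_1\min(\Delta_k,\delta). \label{eq_step} \end{equation}
Suppose $\Delta_k\leq\delta$. Then $\|\bs_k\|\geq c_1\Delta_k\geq\gamma_S\rho_k$, so there is no safety phase. If $Y_k$ is also poised, then by \eqref{eq_grad_error} and the definition of $c_5$,
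\[ \|\bg_k\|\geq\epsilon-\kappa_{eg}\Delta_k\geq\frac{2\kappa_{ef}\Delta_k}{c_1(1-\eta_2)}. \]
Hence $2\kappa_{ef}\Delta_k^2\leq(1-\eta_2)\pred_k$, and \eqref{eq_decrease_error} gives $R_k\geq\eta_2$.

A safety or unsuccessful phase therefore requires $\Delta_k>\delta$, which completes (b) because $\alpha_1\leq\alpha_3$. Either phase can change $\rho$ only if $\rho_k\geq\min(\gamma_{dec}\Delta_k,\|\bs_k\|)$, and by \eqref{eq_step} this minimum is at least $\theta\delta$. The new value is then $\alpha_1\rho_k\geq\theta c_5\epsilon$, which completes (c).
\end{proof}

By Lemma~\ref{lem_radius}, a criticality phase can run forever only at a point with $\grad f(\bx_k)=\mathbf{0}$, and it then drives $\Delta$ to zero. In every other case there are infinitely many iterations, and we have the main result.

\begin{theorem}[{\cite[Theorem A.7]{CFMR}}] \label{thm_lim}
Under Assumptions~\ref{ass_smooth} and~\ref{ass_step}, the iterates of Algorithm~\ref{alg} satisfy $\Delta_k\to0$ and $\|\grad f(\bx_k)\|\to0$.
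\end{theorem}
\begin{proof}
Let $u_k:=\|\grad f(\bx_k)\|+\Delta_k$. If the criticality phase is called, then $u_k\leq(1+(\kappa_{eg}+1)\mu)\|\bg_k\|$ by \eqref{eq_grad_error}. If not, then $\|\bg_k\|>\epsilon_C$, while $u_k\leq2r_{max}J_{max}+\Delta_{max}$. So there is a constant $\nu\geq1$ with $\Delta_k\leq u_k\leq\nu\|\bg_k\|$ for all $k$, and \eqref{eq_cauchy} gives
\begin{equation} \pred_k\geq\frac{c_1}{\nu^2\kappa_H}\,u_k\Delta_k. \label{eq_pred_u} \end{equation}
Set $b:=L+\ginc$ and $\lambda:=(1+b)^2\nu^2\kappa_H/(\eta_1c_1)$, and consider $\Phi_k=\lambda f(\bx_k)+u_k^2\geq0$.
\begin{itemize}
\item On a successful iteration, $u_{k+1}\leq u_k+b\Delta_k$, so $u_{k+1}^2-u_k^2\leq(2b+b^2)u_k\Delta_k$. By \eqref{eq_pred_u}, $\lambda f$ falls by at least $(1+b)^2u_k\Delta_k$. Hence $\Phi_k-\Phi_{k+1}\geq u_k\Delta_k$.
\item On a safety or unsuccessful iteration, $\bx_{k+1}=\bx_k$ and $u_k-u_{k+1}\geq(1-\alpha_3)\Delta_k$. Hence $\Phi_k-\Phi_{k+1}\geq(1-\alpha_3)u_k\Delta_k$.
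\item On a model-improving iteration, $\bx_{k+1}=\bx_k$ and $\Delta_{k+1}\leq\Delta_k$. Hence $\Phi_k-\Phi_{k+1}\geq0$.
\end{itemize}
Thus $\Phi_k$ converges. As $\Delta_k^2\leq u_k\Delta_k$, the radius tends to zero along the iterations which are not model-improving. By (P3), every other iteration $k\geq1$ immediately follows one of these, and $\Delta_k\leq\ginc\Delta_{k-1}$. So $\Delta_k\to0$.

The monotone sequence $f(\bx_k)$ also converges. Therefore $u_k$ converges, and so does $\|\grad f(\bx_k)\|$. If the limit were positive, Lemma~\ref{lem_radius}(c) would apply for all large $k$, with a fixed $\epsilon>0$ and $c_3=\epsilon_C/\epsilon$. Then $\rho_k$ would stay bounded away from zero, which contradicts $\rho_k\leq\Delta_k\to0$.
\end{proof}

For complexity, we follow \cite{CFMR} in counting every model that is built, including those in the criticality phase.\footnote{If the set is already poised on entry to the criticality phase, Algorithm~\ref{alg} keeps the model it has just built. Solving the identical system again, and counting this as a new model, would turn each leading factor $2$ in \eqref{eq_bound} into $3$.}

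\begin{theorem} \label{thm_count}
Let Assumptions~\ref{ass_smooth} and~\ref{ass_step} hold, and let $\epsilon_C\geq c_3\epsilon$. The number $N_\epsilon$ of models built before Algorithm~\ref{alg} first reaches an iterate with $\|\grad f(\bx_k)\|<\epsilon$ is at most
\begin{equation} \frac{2f(\bx_0)}{\eta_1c_1}\left(1+\frac{\log\ginc}{|\log\alpha_3|}\right)\max\left(\frac{1}{\theta c_4c_5\epsilon^2},\frac{1}{c_4\Delta_{init}\epsilon}\right)+\frac{2}{|\log\alpha_3|}\max\left(0,\log\frac{\Delta_{init}}{c_5\epsilon}\right). \label{eq_bound} \end{equation}
\end{theorem}
\begin{proof}
Such an iterate is reached, by Theorem~\ref{thm_lim} and the comment before it. Suppose it is preceded by $N_S$ successful phases and $N_C$ contractions. Until then, Lemma~\ref{lem_radius} gives $\|\bg_k\|\geq c_4\epsilon$, and shows that $\Delta_k$ and $\|\bg_k\|/\kappa_H$ are both at least $\rho_{min}:=\min(\Delta_{init},\theta c_5\epsilon)$. By \eqref{eq_cauchy}, each successful phase lowers $f$ by at least $\eta_1c_1c_4\epsilon\rho_{min}$. If $N_C\geq1$, then (P2) and Lemma~\ref{lem_radius}(b), applied to the last contraction, give $c_5\epsilon\leq\Delta_{init}\,\ginc^{\,N_S}\alpha_3^{N_C}$. Hence
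\[ N_S\leq\frac{f(\bx_0)}{\eta_1c_1c_4\epsilon\rho_{min}} \qquad\text{and}\qquad N_C\,|\log\alpha_3|\leq N_S\log\ginc+\max\left(0,\log\frac{\Delta_{init}}{c_5\epsilon}\right). \]
Once a model is built from a poised set, a successful phase or a contraction occurs before any other model is built. If neither follows a model built from a set which is not poised, then the next set is poised, by (P3). So at most two models are built for each successful phase or contraction. As the last iteration counted is successful, $N_\epsilon\leq2(N_S+N_C)$, which gives \eqref{eq_bound}.
\end{proof}

\begin{corollary}[{\cite[Corollary A.9]{CFMR}}] \label{cor}
In the setting of Theorem~\ref{thm_count}, let $\epsilon\in(0,1]$ and $\kappa_d:=\max(\kappa_{ef},\kappa_{eg},1)$. Then $N_\epsilon=\bigO(\kappa_H\kappa_d^2\epsilon^{-2})$, and $\bigO(\kappa_H\kappa_d^2\,p\,\epsilon^{-2})$ evaluations of $\br$ are used. The implied constants depend only on $f(\bx_0)$, $\Delta_{init}$, $c_3$ and the algorithm parameters.
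\end{corollary}
\begin{proof}
We have $c_4^{-1}=\bigO(\kappa_d)$ and $c_5^{-1}=\bigO(\kappa_H\kappa_d)$. Poisedness depends only on the positions of the points, so each model needs at most $p$ new evaluations, and it leads to at most one trial point. With $\br(\bx_0)$, the total is at most $1+(p+1)N_\epsilon$.
\end{proof}

\begin{remark}[Model constants]
Only \eqref{eq_grad_error} and \eqref{eq_decrease_error} were used, so $\kappa_{ef}$ and $\kappa_{eg}$ may be replaced by any larger values, or by any constants for which poised sets give fully linear models. In particular, the values in \cite[Lemma A.4]{CFMR} may be used. They are built from $\kappa_{eg}^r=L_J(\sqrt{p}\,C+2)/2$, where $C=\sqrt{p+1}\,\Lambda$ is the uniform bound obtained there. Since $\kappa_{eg}^r\geq a$, a term-by-term comparison shows that they are at least as large as ours. The estimate $\kappa_d=\bigO(pL_J^2)$ of \cite{CFMR} treats $C$ as a constant, and carries over in the same sense.
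\end{remark}

\begin{remark}[The published bound] \label{rem_compare}
The bound in \cite[Theorem A.8]{CFMR} is obtained from \eqref{eq_bound} by changing each leading factor $2$ to $4$, deleting $\theta$, adding the term $\kappa_Hc_4^{-2}\epsilon^{-2}$ to the first maximum, and rounding down.\footnote{The symbol $\alpha_3$ is not defined in \cite{CFMR}. We read it as the largest contraction factor, as in Section~\ref{sec_algo}.} If $\gamma_{dec}\geq1/2$, then $\theta\geq1/2$, and \eqref{eq_bound} implies the published bound. This covers both default values in DFO-LS, $0.5$ and $0.98$. If $\gamma_{dec}<1/2$, we obtain the published expression multiplied by $1/(2\gamma_{dec})$. Appendix~\ref{sec_example} shows that, without a correction, it is false for small $\gamma_{dec}$. The dependence is lost in equation (3.25) of the preprint version of \cite{CR}, which takes the minimum of the bounds from two alternative cases where their maximum is needed.
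\end{remark}

\section{Conclusion} \label{sec_conclusion}
Global convergence of DFO-LS follows from an estimate of the model gradient, a lower bound on the radius, and the monotonicity of \eqref{eq_potential}. Placing the gradient norm inside the potential makes it converge automatically, so that it only remains to identify the limit. The same two lemmas give the worst-case complexity, including a dependence on $\gamma_{dec}$ which the published bound omits.

\appendix
\section{Dependence of the Complexity Bound on $\gamma_{dec}$} \label{sec_example}
We construct runs which take at least a constant multiple of $\epsilon^{-4}$ iterations, while the expression in \cite[Theorem A.8]{CFMR} is $\bigO(\epsilon^{-2})$. When $\gamma_{dec}$ is very small, every unsuccessful step reduces $\rho$, and the radius takes longer to recover each time.

\paragraph{Problem and Settings}
Let $0<\epsilon\leq1/10$, $n=m=p=1$ and $x_0=0$, and define
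\[ r(x):=2-\epsilon\int_0^x w(t/\epsilon)\,dt, \qquad\text{where}\qquad w(t):=1+\tfrac14\operatorname{dist}(t,8\mathbb{Z})\in[1,2]. \]
With $Q:=\lfloor1/(20\epsilon^2)\rfloor$, choose
\begin{gather*}
\Delta_{init}=\Delta_{max}=\epsilon, \qquad \mu=\epsilon_C=c_3=1, \qquad \Lambda=\gamma_{inc}=\ginc=2, \qquad \eta_1=\eta_2=0.95,\\
\alpha_2=\omega_C=\omega_S=c_1=\tfrac12, \qquad \alpha_1=\gamma_S=\tfrac14, \qquad \gamma_{dec}=4^{-Q}.
\end{gather*}
Subproblems are solved exactly. We start from $Y_0=\{0,-\epsilon\}$, and keep $\{x_{k+1},x_k\}$ after a successful step. A set which is not poised is replaced by the poised set $\{x_k,x_k-\Delta\}$.

The function $r$ is monotone, with $\epsilon\leq|r'|\leq2\epsilon$ and $|r(x_k)|\leq2$, and $J_k$ is a difference quotient of $r$. So our assumptions hold with $L_J=1/4$, $r_{max}=3$ and $J_{max}=\kappa_H=1$. Consequently $c_4$ and $c_5$ are bounded away from zero uniformly in $\epsilon$, with either our model constants or those of \cite{CFMR}. Since $\alpha_3=1/2$, the published expression is $\bigO(\epsilon^{-2})$.

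\paragraph{Number of Iterations}
Consider the iterations before $r(x_k)$ first falls below $1$. On these, $|f'(x_k)|\geq2\epsilon$, so there are finitely many by Theorem~\ref{thm_lim}, and all of them count towards $N_\epsilon$. Also $2\epsilon\leq|g_k|\leq8\epsilon$, so the criticality phase is always called but never contracts. Thus $Y_k$ is poised and lies in $[x_k-\Delta_k,x_k]$, and $s_k=\Delta_k$. Each iteration is either unsuccessful, or successful with $\Delta_{k+1}=\min(2\Delta_k,\epsilon)$.

Suppose $\Delta_k=\epsilon$ and $t:=x_k/\epsilon\in[5,7]+8\mathbb{Z}$. Then $w$ has slope $-1/4$ on $[t-1,t+1]$. The step lowers $r$ by $A=\epsilon^2(w(t)-1/8)$, whereas the predicted fall $P=\epsilon|J_k|$ lies in $[\epsilon^2w(t),2\epsilon^2]$. Hence
\[ R_k=\frac{A\,(2r(x_k)-A)}{P\,(2r(x_k)-P)}\leq\frac{15}{16}\cdot\frac{1}{1-\epsilon^2}<0.95, \]
and the iteration is unsuccessful. An unbroken run of successful iterations therefore moves $x$ by at most $10\epsilon$: less than $2\epsilon$ while the radius is doubling, and at most $8\epsilon$ afterwards. As $r(x)<1$ requires $x>1/(2\epsilon)$, there are at least $Q$ unsuccessful iterations.

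By induction, for $j\leq Q$ the $j$-th of these has $\rho_k=4^{1-j}\epsilon\geq\gamma_{dec}\Delta_k$, and so it ends with $(\rho,\Delta)=(4^{-j}\epsilon,\,2\cdot4^{-j}\epsilon)$. By Lemma~\ref{lem_radius}(b), the next one cannot occur until the radius exceeds $c_5\epsilon$, which takes at least $2j-1+\log_2c_5$ doublings. Summing over $j<Q$ gives $N_\epsilon\geq Q^2-\bigO(Q)$. This is of order $\epsilon^{-4}$, and exceeds the published expression for all sufficiently small $\epsilon$.

\end{document}
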